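\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lloc}{{\cal L}_{\rm local}}

\title{Local Moment Matching by Auto-Encoders,\\ One Principal Axis at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bengio, Alain and Rifai (2012) showed that the best locally affine reconstruction under a contractive penalty estimates the local mean of the data through its value, and the local covariance through its slope. We give a proof of a few lines that uses no differentiation, no trace identity and no matrix equation. We describe an affine map by where it sends the local mean and the principal axes. The criterion then splits into $d+1$ unrelated terms whose minimizers can be read off. This gives existence, uniqueness and the closed form together, along with a relative error of at most $\delta^2/\alpha$ for any density, where $\delta$ is the neighborhood radius and $\alpha$ the penalty weight. We also show that two stronger readings of the original wording are false.
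\end{abstract}

\section{Introduction}

An unsupervised learner sees examples from an unknown density $p$ on $\R^d$ and tries to retain something of its shape. Near a given point, the most basic descriptions of that shape are the mean and the covariance of the nearby examples. The first indicates where the mass lies, and the second indicates the directions in which it spreads. An auto-encoder is never asked for either one: it is only asked to reproduce its input while reacting little to perturbations. {\em Why should these two demands reveal the local moments?}

The main theorem of \citet[Section~3.4]{BAR} answers this question in a non-parametric model where every neighborhood has its own affine reconstruction. Those authors call the phenomenon {\em local moment matching} and use it to motivate the sampler of \citet{Rifai12}. Their proof differentiates the criterion with respect to a vector and a matrix and solves the resulting coupled system, over two appendices.

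The explanation given here is geometric. Along a principal axis $v$ with local variance $\lambda$, reconstruction pulls the image of $v$ towards $v$ with strength $\lambda$, and the penalty pulls it towards $0$ with strength $\alpha$. It settles at the weighted average $\frac{\lambda}{\lambda+\alpha}v$. In a small neighborhood $\lambda$ is small, so this is nearly $\frac{\lambda}{\alpha}v$.

The paper proceeds as follows. First, Section~\ref{sec:criteria} recalls the training criteria. Second, Section~\ref{sec:main} states the theorem and proves it; the whole proof is in Section~\ref{sec:proof}. Finally, Section~\ref{sec:scope} and the Appendix show where the statement stops being true. The sampling arguments of \citet{BAR} are separate from the theorem, and we neither use nor revisit them.

\section{Contractive and Denoising Criteria}
\label{sec:criteria}

The Contractive Auto-Encoder \citep{Rifai11} adds the squared Frobenius norm of the encoder's Jacobian to the reconstruction error. Putting this penalty on the full reconstruction map $r$ gives
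\begin{equation}
{\cal L}_{\rm global}(r)=\int p(x)\left(\|x-r(x)\|^2+\alpha\left\|\frac{\partial r(x)}{\partial x}\right\|_F^2\right)dx,
\qquad \alpha>0.
\label{eq:global}
\end{equation}
The Denoising Auto-Encoder \citep{Vincent08} instead minimizes $\E\|x-r(x+\epsilon)\|^2$. When $r$ is affine and $\epsilon$ is independent centered noise with covariance $\alpha I$, the two criteria are equal, an instance of the link between noise and regularization studied by \citet{Bishop95}. The reconstructions below are affine on each neighborhood, so the result covers both forms of regularization.

\section{Local Moment Matching Along Principal Axes}
\label{sec:main}

\subsection{Related Earlier Work}

Within one neighborhood, the problem is a ridge regression of $x$ on itself, and its solution is the classical Wiener filter. The shortest derivations we know are the textbook ones \citep[e.g.,][]{Kailath00}. They center the data and then treat the slope as a matrix unknown, either solving normal equations justified by orthogonality or convexity, or completing a square of matrices. \citet{Chen12} obtain linear denoisers from the same normal equations. A further step, controlling a matrix inverse, is then needed for small neighborhoods.

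Principal axes are also a classical tool: they give the canonical form of ridge regression in \citet{Hoerl70}. The closest calculation for auto-encoders is that of \citet{Pretorius18}. They rotate the gradient flow of a linear denoising auto-encoder into the eigenbasis of the data, {\em initialize} the weights to be diagonal there, and find the fixed point $\lambda/(\lambda+\alpha)$ for each mode. We claim neither this factor nor the use of an eigenbasis as new. Our simplification is to take the images of the axes as unrestricted vector unknowns from the outset. The matrix optimization then never arises, alignment with the axes is a conclusion, and the error bound comes from the same formula. Relative to \citet{BAR} this removes both appendices. Relative to the textbook route the saving is smaller, namely the matrix step.

Two other results have a similar message but concern different problems. Under Gaussian corruption, the Jacobian of the posterior mean is the posterior covariance divided by the noise variance \citep{Hatsell71,Dytso21}. For Eq.~\eqref{eq:global}, \citet{Alain14} relate the minimizer to the derivatives of $\log p$ as $\alpha\to0$. Here $\alpha$ is fixed and the neighborhood is a shrinking ball.

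\subsection{Local Moments and the Local Criterion}

We keep the setting of \citet{BAR}. Let $p$ be any density, fix $\alpha,\delta>0$, and let $x_0$ be a point such that the ball $\|x-x_0\|<\delta$ has positive probability. From now on $\E$ denotes expectation under $p$ conditioned on this ball. The {\bf local mean} and {\bf local covariance} are
\[
m_0=\E[x],\qquad C_0=\E\left[(x-m_0)(x-m_0)^T\right].
\]
On the ball, the reconstruction is an affine map $r(x)=a+J(x-x_0)$ whose value $a$ and slope $J$ may be chosen freely for each $x_0$. Its cost is
\begin{equation}
\Lloc(a,J)=\E\|x-r(x)\|^2+\alpha\|J\|_F^2 ,
\label{eq:local}
\end{equation}
and the training criterion is the average of this cost over $x_0\sim p$. A matrix norm without subscript is the operator norm.

\subsection{Minimizing the Criterion One Axis at a Time}
\label{sec:proof}

\noindent{\bf Theorem.} {\em The criterion \eqref{eq:local} has exactly one minimizer $(r_0,J_0)$, given by
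\begin{equation}
r_0=(I-J_0)m_0+J_0x_0,\qquad J_0=C_0(\alpha I+C_0)^{-1}.
\label{eq:solution}
\end{equation}
It estimates the local moments with relative error at most $\delta^2/\alpha$:
\begin{equation}
\|r_0-m_0\|\le\frac{\delta^2}{\alpha}\,\|m_0-x_0\|,\qquad
\|\alpha J_0-C_0\|\le\frac{\delta^2}{\alpha}\,\|C_0\|.
\label{eq:bounds}
\end{equation}}

\noindent{\bf Proof.}
Let $v_1,\ldots,v_d$ be orthonormal eigenvectors of $C_0$, and write $x=m_0+\sum_i\xi_iv_i$. The $\xi_i$ are centered and uncorrelated, and their variances are the eigenvalues $\lambda_i$.

Choosing an affine map is the same as choosing the $d+1$ arbitrary vectors $u=r(m_0)$ and $w_i=Jv_i$. In these terms $x-r(x)=(m_0-u)+\sum_i\xi_i(v_i-w_i)$ and $\|J\|_F^2=\sum_i\|w_i\|^2$, so
\begin{equation}
\Lloc=\|m_0-u\|^2+\sum_{i=1}^d\Big(\lambda_i\|v_i-w_i\|^2+\alpha\|w_i\|^2\Big).
\label{eq:split}
\end{equation}
Each unknown occurs in just one of these $d+1$ terms. A weighted sum of squared distances is smallest at the weighted average, and only there.\footnote{Explicitly, $\lambda\|v-w\|^2+\alpha\|w\|^2=(\lambda+\alpha)\left\|w-\frac{\lambda}{\lambda+\alpha}v\right\|^2+\frac{\alpha\lambda}{\lambda+\alpha}\|v\|^2$.} Hence the unique minimizer is
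\begin{equation}
r(m_0)=m_0,\qquad J_0v_i=\frac{\lambda_i}{\lambda_i+\alpha}\,v_i ,
\label{eq:axes}
\end{equation}
which is Eq.~\eqref{eq:solution}. The same relations can be written as
\begin{equation}
r_0-x_0=(I-J_0)(m_0-x_0),\qquad \alpha J_0=(I-J_0)\,C_0 .
\label{eq:factor}
\end{equation}
Both relative errors are therefore at most $\|J_0\|\le\max_i\lambda_i/\alpha$, and $\lambda_i\le\E\|x-x_0\|^2\le\delta^2$. \hfill$\square$

\medskip
\noindent{\bf Consequences.}
Eq.~\eqref{eq:factor} gives the asymptotic equivalence coefficient by coefficient. In the principal axes, each coefficient of $r_0-x_0$ or $J_0$ equals the corresponding coefficient of $m_0-x_0$ or $\alpha^{-1}C_0$ times a factor $\alpha/(\lambda_i+\alpha)$, which tends to $1$ as $\delta\to0$, uniformly in $p$ and $x_0$. These factors are positive, so Eq.~\eqref{eq:factor} can also be inverted to recover $m_0$ and $C_0$ exactly at any $\delta$.

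The pair $(r_0,J_0)$ is defined for $p$-almost every $x_0$, depends measurably on $x_0$, and costs at most $\Lloc(x_0,0)\le\delta^2$. It therefore also minimizes the average of $\Lloc$ over $x_0\sim p$, uniquely up to $p$-null sets.

In short, {\em the optimal local reconstruction fixes the local mean and rescales each principal axis in near proportion to its variance, so its value estimates $m_0$ and its slope estimates $C_0/\alpha$.}

\section{Scope of the Result}
\label{sec:scope}

The wording of \citet{BAR} allows two stronger readings. Neither is true in general.

\medskip
\noindent{\bf The value and the slope must be separate parameters.}
This freedom is stipulated in the original argument, but the conclusion is also phrased in terms of the minimizer of Eq.~\eqref{eq:global} and its actual Jacobian. That minimizer does not depend on $\delta$, whereas $m_0\to x_0$ and $C_0\to0$. Suppose its value and Jacobian were asymptotic to $m_0$ and $\alpha^{-1}C_0$ throughout an open set on which $p>0$. On that set we would have both $r(x)=x$ and $\partial r/\partial x=0$, which is impossible. The theorem is thus a statement about the local criterion.

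\medskip
\noindent{\bf Ratios of coefficients depend on the axes.}
A footnote of \citet{BAR} interprets the asymptotic equivalence as convergence to $1$ of the ratio of every pair of corresponding coefficients. We proved this above in the principal axes centered at $x_0$. In arbitrary fixed axes it can fail, because a coefficient of $m_0$ or $C_0$ may vanish while its estimate does not. The Appendix gives such an example and proves the fixed-axis statement under a non-degeneracy condition. The bounds \eqref{eq:bounds} need no such condition.

\section{Conclusion}

Local moment matching comes down to Eq.~\eqref{eq:split}: the reconstruction error and the contractive penalty both split along the principal axes, and each axis leaves only a weighted average to compute. The proof uses no smoothness of $p$ and allows a singular covariance, so it applies unchanged to a finite sample or to data lying exactly on a manifold. It does not say how closely a parametric auto-encoder, whose neighborhoods share their weights, follows these local optima. That question needs a different analysis.

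\appendix
\section{Ratios of coefficients in fixed axes}

The proof of the theorem does not depend on this appendix. Fix the standard basis $e_1,\ldots,e_d$ and a point $x_0$ in the support of $p$, and put $y=x-x_0$. Under the uniform distribution on the ball, a monomial in $y$ with an odd exponent has mean $0$. The monomials $y_j^2$ and $y_j^2y_k^2$ ($j\ne k$) have respective means
\[
s=\frac{\delta^2}{d+2},\qquad t=\frac{\delta^4}{(d+2)(d+4)}.
\]

\medskip
\noindent{\bf An example where the ratios fail.}
Take $d=3$, $x_0=0$, and $p\propto1+y_3(1+y_1+y_2)$ on $\|y\|<1/2$. For $\delta<1/2$,
\[
m_0=\begin{pmatrix}0\\0\\s\end{pmatrix},\qquad
C_0=\begin{pmatrix}s&0&t\\0&s&t\\t&t&s-s^2\end{pmatrix}.
\]
Let $D=\det(\alpha I+C_0)>0$. Since $I-J_0=\alpha(\alpha I+C_0)^{-1}$ and $r_0=(I-J_0)m_0$, Cramer's rule gives
\[
(J_0)_{12}=-\frac{\alpha t^2}{D}\ne0,\qquad
(r_0)_1=-\frac{\alpha(\alpha+s)st}{D}\ne0,
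\]
although $(C_0)_{12}=(m_0)_1=0$.

\medskip
\noindent{\bf When the ratios converge.}
There are three kinds of coefficient.

(a) Both $r_0$ and $m_0$ tend to $x_0$. Hence $(r_0)_j/(m_0)_j\to1$ whenever $(x_0)_j\ne0$, and so for almost every $x_0$.

(b) By Eq.~\eqref{eq:axes}, $\alpha(J_0)_{jj}/(C_0)_{jj}$ is a weighted average of the factors $\alpha/(\lambda_i+\alpha)$, with weights proportional to $\lambda_i(v_i^Te_j)^2$. It always tends to $1$.

(c) Let $j\ne k$. We have $C_0-\alpha J_0=\psi(C_0)$, where $\psi(\lambda)=\lambda^2/(\lambda+\alpha)$ is $(2\delta^2/\alpha)$-Lipschitz on $[0,\delta^2]$. Put $c=(C_0)_{kk}\in[0,\delta^2]$. Expanding $e_k$ in the $v_i$ gives
\[
\big|(C_0-\alpha J_0)_{jk}\big|
\le\big\|(\psi(C_0)-\psi(c)I)e_k\big\|
\le\frac{2\delta^2}{\alpha}\big\|(C_0-cI)e_k\big\|
=\frac{2\delta^2}{\alpha}\Big(\sum_{l\ne k}(C_0)_{lk}^2\Big)^{1/2}.
\]
So $\alpha(J_0)_{jk}/(C_0)_{jk}\to1$ whenever the right side is $o(|(C_0)_{jk}|)$. For $d=2$ this holds automatically if $(C_0)_{jk}\ne0$, and otherwise both coefficients vanish.

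For general $d$, suppose $p$ is positive and $C^2$ near $x_0$, and set $g=\nabla p(x_0)/p(x_0)$ and $H=\nabla^2p(x_0)/p(x_0)$. The usual Taylor expansion of local moments \citep[cf.][]{Alain14,Wu17} gives $\E[y_j]=g_js+o(\delta^3)$ and $\E[y_jy_k]=H_{jk}t+o(\delta^4)$. Thus every off-diagonal entry has the form
\[
(C_0)_{jk}=H_{jk}\,t-g_jg_k\,s^2+o(\delta^4),
\]
and the bound above is $O(\delta^6)$. The ratio therefore tends to $1$ whenever the $\delta^4$ term is non-zero, that is, whenever $(d+2)H_{jk}\ne(d+4)g_jg_k$.

\end{document}
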